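\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive output measurements attain the quantum Fisher information of quantum Markov dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of a parameter of a mixing quantum Markov dynamics from its output, when the system itself cannot be measured. Known general schemes for reaching the quantum Fisher information in this setting process the output coherently, for instance with an absorber as large as the system. We show that this is unnecessary. For every mixing chain, adaptive measurements of one output unit at a time give estimators that attain the quantum Cram\'er--Rao bound asymptotically, uniformly in the parameter. For almost every chain, each unit can be measured as soon as it is emitted. In continuous time the bound is attained by homodyne detection with feedback on the local oscillator phase. This holds for almost every finite-dimensional open system, and for every primitive multilevel emitter whose channels are transitions between levels. For real chains, under a non-degeneracy condition, no feedback is needed.
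\end{abstract}
\maketitle

\section{Introduction}

The quantum Cram\'er--Rao inequality \cite{Helstrom,BC} limits the precision with which a parameter can be inferred from a quantum state. For independent copies, the limit is reached by measuring each copy in a basis fixed by a rough first estimate. For correlated states the inequality remains valid, but the measurement it suggests acts on all subsystems at once.

This difficulty is central to the identification of open systems. Consider $d$-level atoms which cross a $k$-level cavity one after another. Each passage is described by an isometry $V_\theta:\C^k\to\C^d\otimes\C^k$, and only the outgoing atoms can be measured. Gu\c t\u a \cite{Guta} proved that for a mixing chain the quantum Fisher information grows as $nF(\theta)$ and the model is locally asymptotically normal. The theory now covers several parameters, continuous time and periodic chains \cite{GK1,GK2,GM,GKG}. It was expected in \cite{Guta} that the optimal measurement would be non-separable, and the Fisher information of the complete record of a repeated measurement was left open.

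We ask whether $F$ can be reached by measuring the output piece by piece, with classical feedback only. Two kinds of partial answer are known. The first sends the output through a coherent absorber, a second open system of dimension $k$ tuned to the first \cite{YHP,GG,GGG}. The second rests on the fact that adaptive local measurements saturate the Cram\'er--Rao bound for pure multipartite states \cite{Walgate,ZZJ}. A causal version for Markov dynamics, with the bases computed in the system's space, was given recently in \cite{Lossless}. The pure state in question is that of the output \emph{and the system}, so this argument counts the information left in the conditional state of the system. That contribution need not be a boundary term. In Section \ref{sec.mixing} we give a mixing chain in which it is the whole of $nF$.

Theorem \ref{th.atoms} removes both the absorber and the access to the system. For every mixing chain, a separable measurement of the output attains $F$. This measurement postpones a vanishing fraction of the atoms. For primitive chains the delay can be traded for one auxiliary qubit, whatever the value of $k$. Under an explicit condition, satisfied by almost every chain, neither is needed.

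Theorem \ref{th.homodyne} treats continuous time. It shows that $F$ is attained by homodyne detection with a phase computed from the quantum filter and its derivative. Adaptive homodyning, introduced by Wiseman to measure an optical phase \cite{Wiseman}, is therefore optimal for an arbitrary parameter of almost any open system. Both theorems concern the mean square error of actual estimators. This is stronger than an equality of Fisher informations at one point, which can hold when no estimator attains the bound \cite{GGG}.

Theorem \ref{th.simple} finds the Fisher information rate of a fixed repeated measurement on a non-degenerate real chain. It equals $F$, and the example of \cite{Guta} is of this type.

The next two sections describe the setting and reduce estimation to a statement about finite stretches of output. The main results follow, and then an example and a list of open cases.

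\section{Mixing dynamics and Fisher information}\label{sec.mixing}

\subsection{Discrete and continuous time}

The parameter ranges over a compact interval $\Theta$, and the dynamics depends smoothly on it. A dot denotes the derivative at a point $\theta_0$. Inner products are linear in the second argument.

In discrete time write $V=\sum_i|i\rangle\otimes K_i$ and $T(X)=\sum_iK_i^*XK_i$. For $e\in\C^d$ put $K(e)=\sum_ie_iK_i$. A finite family of vectors with $\sum|e\rangle\langle e|=\mathbf 1$ defines a measurement of one atom, whose outcome $e$ acts on the system by $K(e)$. For a word $w$ of such vectors, $K_w$ is the product of the corresponding operators, with later factors on the left. The isometry for $n$ passages is $V^{(n)}$.

In continuous time we have a hamiltonian $H$ and jump operators $L_1,\dots,L_m$, one for each output channel. Put $G=-iH-\frac12\sum_jL_j^*L_j$. The semigroup $T^t$ has generator $\mathcal L(X)=G^*X+XG+\sum_jL_j^*XL_j$. Homodyne detection of all channels, with phases $\phi_j(t)$ depending on the past of the photocurrents $Y$, is described by
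\begin{equation}\label{eq.sse}
dK_t=GK_t\,dt+\sum_je^{i\phi_j}L_jK_t\,dY_j,\qquad K_0=\mathbf 1 .
\end{equation}
If the system starts in the state $x$, the record has density $\|K_tx\|^2$ with respect to Wiener measure.

The dynamics is \emph{mixing} if $T^t(X)\to\Tr(\rho_{st}X)\mathbf 1$ for all $X$. The convergence is then exponential. It is \emph{primitive} if $\rho_{st}$ is also faithful. A chain is primitive exactly when the $K_w$ with $|w|=n$ span $M(\C^k)$ for all large $n$ \cite{Sanz}. In continuous time, primitivity means that $G$ and the $L_j$ have no common non-trivial invariant subspace.

\subsection{The quantum Fisher information}

A measurement of the output over a time $t$ is described by an isometry $\Phi_\theta$ from $\C^k$ to a space of vector-valued functions of the record $\omega$. For a POVM $\{E_\omega\}$ on the atoms, $\Phi x(\omega)=(E_\omega^{1/2}\otimes\mathbf 1)V^{(t)}x$. For the measurements above we may take $\Phi x(\omega)=K_\omega x$. A statistic is a real function $g(\omega)$, acting by multiplication. The measurement rule and the statistic may be designed at $\theta_0$, but they are held fixed when we differentiate.

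Conjugating the dynamics by $e^{i(\theta-\theta_0)X}$, and adding a phase $a(\theta-\theta_0)$ per unit time, affects the output only through the initial state. It changes the anti-selfadjoint operator $V^*\dot V$ by $i(a+T(X)-X)$. In continuous time it changes $\dot G+\sum_jL_j^*\dot L_j$ by $i(a+\mathcal L(X))$. By mixing we can therefore impose the gauge \cite{GK2}
\begin{equation}\label{eq.gauge}
V^*\dot V=0,\qquad\text{or}\qquad \dot G=-\sum_jL_j^*\dot L_j .
\end{equation}
We do so from now on. Put $D=\dot V^*\dot V$, or $D=\sum_j\dot L_j^*\dot L_j$. By the product rule, or by It\^o's formula, $\dot\Phi^*\dot\Phi$ is the sum or integral of $T^s(D)$ over $s<t$, because \eqref{eq.gauge} removes the cross terms. Every measurement thus satisfies
\begin{equation}\label{eq.F}
\Phi^*\dot\Phi=0,\qquad \dot\Phi^*\dot\Phi=\tfrac14tF\,\mathbf 1+O(1),
\end{equation}
where $F=4\Tr(\rho_{st}D)$ is the quantum Fisher information rate of \cite{Guta,GK1,GK2}.

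\emph{Standing assumptions.} For every $\theta\in\Theta$ the dynamics is mixing and $F(\theta)>0$. Distinct parameters give distinct stationary output states.

We call a class of measurements \emph{efficient} if it contains measurements of duration $t$, with estimators $\hat\theta_t$, such that
\begin{equation}\label{eq.efficient}
\limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\ \sup_\rho\ tF(\theta)\,\E_{\theta,\rho}(\hat\theta_t-\theta)^2\le1 .
\end{equation}
Here $\rho$ is the initial state of the system. By the Braunstein--Caves and van Trees inequalities \cite{BC,GL}, the constant $1$ cannot be lowered, even by a joint measurement of system and output.

\subsection{Where the information goes}

Suppose that $\Phi x(\omega)=K_\omega x\neq0$, and put $x_t=K_\omega x/\|K_\omega x\|$. Define $Z_t\in\C$ and $\eta_t\perp x_t$ by
\begin{equation}\label{eq.Z}
\dot K_\omega x=\|K_\omega x\|\,(Z_tx_t+\eta_t).
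\end{equation}
The score of the record is $2\re Z_t$. If $I_t$ is its Fisher information, \eqref{eq.F} gives
\begin{equation}\label{eq.balance}
tF+O(1)=I_t+4\E(\im Z_t)^2+4\E\|\eta_t\|^2 .
\end{equation}
The last term is the mean quantum Fisher information of the conditional state \cite{ARTG}. The rule of \cite{ZZJ} makes $\im Z_t$ vanish, but gives no control of $\eta_t$.

For example, let $\sqrt2K_0$ be the rotation of the plane by $\theta\in(0,\pi/2)$, and let $\sqrt2K_1$ be a fixed reflection. This chain is primitive and has $F=4$. In the standard basis the record is a sequence of fair coin tosses and $Z_t=0$. All the information stays in $\eta_t$. The main task of this paper is to get it out.

\section{From measurements to estimators}

We consider classes of measurements that are closed under concatenation, where the later measurement may depend on the earlier record. We also require that any two parameters give different stationary laws for some measurement in the class. For single-atom measurements and homodyne detection this follows from the standing assumptions, since product observables and quadratures determine the output state.

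The following criterion is proved in the appendix. Condition (P) prepares a nearly pure known state. Condition (S) says that, from such a state, some bounded statistic acts as a logarithmic derivative.

\begin{thm}\label{th.criterion}
A class as above is efficient if the following hold at every $\theta_0\in\Theta$.

(P) For each $\delta>0$ it contains a measurement with operators $K_\omega$ on $\C^k$, and there are unit vectors $x_\omega$ taking finitely many values, such that
$$\int\big\|(\mathbf 1-|x_\omega\rangle\langle x_\omega|)K_\omega\big\|^2d\omega\le\delta^2 .$$

(S) For each $\epsilon>0$ there is an $M$ with the following property. For each unit vector $x$ used in (P) and all large $t$, there are a measurement of duration $t$ in the class and a statistic $g$ with
$$|g|\le M\sqrt t,\qquad\|g\Phi x-\dot\Phi x\|\le\epsilon\sqrt t .$$
\end{thm}

Condition (P) holds whenever, along a sequence of measurements,
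\begin{equation}\label{eq.wedge}
\int\|K_\omega x\wedge K_\omega y\|\,d\omega\to0
\end{equation}
for all $x,y$ in a basis. Indeed, the square of the second singular value of $K_\omega$ is at most $\|\wedge^2K_\omega\|$. One takes for $x_\omega$ the leading left singular vector, rounded to a finite net. The next lemma is an instance of the purification of quantum trajectories \cite{MK,BFPP}.

\begin{lem}\label{lem.pure}
For a mixing chain, repeating an informationally complete rank-one measurement of single atoms gives \eqref{eq.wedge}.
\end{lem}

\begin{proof}
Let $f_n$ be the maximum of $\sum_{|w|=n}\|K_wx\wedge K_wy\|$ over orthonormal pairs. Then $f_{n+n'}\le f_nf_{n'}$, and $f_n\le1$ by Cauchy--Schwarz. If $f_n=1$, a maximising pair has $\ip{K_wx}{K_wy}=0$ for all $w$. By informational completeness, $\ip{V^{(n)}x}{(O\otimes\mathbf 1)V^{(n)}y}=0$ for every operator $O$ on the atoms. The two reduced states of the system then have orthogonal supports. For large $n$ this contradicts mixing, so $f_n\to0$.
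\end{proof}

\section{Main results}

The first two subsections treat adaptive measurements, in discrete and in continuous time. The third treats a fixed measurement.

\subsection{Measurements on single atoms}

We call a chain \emph{regular} if it is primitive and there is a two-dimensional subspace $E\subset\C^d$ with the following two properties. First, on $E$ the polynomial $\det K(e)$ is a product of $k$ pairwise non-proportional linear forms $\ell_j$. Let $\xi_j\in E$ be a nonzero root of $\ell_j$, and let $u_j$ span $\ker K(\xi_j)$. Second, $\ip{u_1}{u_j}\ne0$ for all $j$.

\begin{thm}\label{th.atoms}
Under the standing assumptions, each of the following classes is efficient.

(a) Adaptive measurements of one atom at a time, in which a vanishing fraction of the atoms is postponed.

(b) If the chain is primitive on $\Theta$: adaptive measurements of each atom upon emission, assisted by one auxiliary qubit.

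(c) If the chain is regular on $\Theta$: adaptive measurements of each atom upon emission, with no quantum memory.
\end{thm}

For $d\ge2$, almost every isometry is regular. To see this, let $E$ be the span of the first two coordinates and $A(e)$ the adjugate of $K(e)$. The discriminant of $\det K$ on $E$ and the iterated resultant $\prod_{i,j}\ip{A(\xi_i)x}{A(\xi_j)x}$ are polynomials in the entries of $V$ and their conjugates. Both are nonzero, for suitable $x$, when $K_0=P^{1/2}$ and $K_1=P^{1/2}B$. Here $B$ is small, with distinct eigenvalues and no two orthogonal eigenvectors, and $P+B^*PB=\mathbf 1$. The isometries form a connected analytic manifold, so these polynomials vanish only on a null set. Primitivity is likewise generic, by the spanning criterion.

We will use the following fact \cite{Walgate,ZZJ}. A traceless matrix has zero diagonal in some orthonormal basis. Hence, given two orthogonal vectors of a multipartite system, the first party can be measured in a basis that leaves them orthogonal for every outcome. Continuing through all the parties distinguishes the vectors perfectly.

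\begin{proof}[Proof of Theorem \ref{th.atoms}]
Lemma \ref{lem.pure} gives (P), so we prove (S).

\emph{Step 1: reduction to a read-out problem.} For an orthonormal pair $(x,y)$ define
$$\Delta(x,y)=\inf\|h\Phi x-\Phi y\|^2 .$$
The infimum is over measurements in the class and bounded statistics $h$. In case (a) any order of the atoms is allowed here. We claim that $\Delta\equiv0$ implies (S).

Fix $\epsilon$. By compactness there are $l$ and $M'$ such that every orthonormal pair has a \emph{read-out} of duration $l$, with $|h|\le M'$ and $\|h\Phi x-\Phi y\|\le\epsilon$.

Given a unit vector $x$, put $\Psi=V^{(t-l)}x$ and $\kappa=\|\dot\Psi\|$. By \eqref{eq.F}, $\kappa^2=tF/4+O(1)$ and the vectors $\kappa\Psi\pm\dot\Psi$ are orthogonal. Measure the first $t-l$ atoms in order, keeping these vectors orthogonal. For $\psi=K_wx$ and $\chi=\dot K_wx$ this means
$$\im\ip\psi\chi=0,\qquad\|\chi\|=\kappa\|\psi\| .$$
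So either both vectors vanish, or \eqref{eq.Z} holds with $Z$ real and $Z^2+\|\eta\|^2=\kappa^2$.

On the last $l$ atoms apply the read-out of the pair $(\psi/\|\psi\|,\eta/\|\eta\|)$, or any read-out if $\eta=0$. Set $g=Z+\|\eta\|h$. Then $|g|\le(1+M')\kappa$ and
$$\|g\Phi x-\dot\Phi x\|\le\epsilon\kappa+O(\sqrt l).$$
The last term bounds the derivative of the read-out isometry. This proves the claim. At most $l$ of the $t$ atoms are postponed, and $l$ does not depend on $t$.

\emph{Step 2: proof of (a).} Put $\psi_\pm=(x\pm y)/\sqrt2$. If $h=\pm1$ discriminates these states with error probabilities $p_\pm$, then
$$\|h\Phi x-\Phi y\|\le\sqrt{2p_+}+\sqrt{2p_-}.$$
Let $n$ atoms wait, and apply the measurement of (P) to the atoms that follow them. Put $z_w=K_w^*x_w$. Then $K_w^*K_w$ is $|z_w\rangle\langle z_w|$ plus a positive remainder, and the norms of the remainders add up to at most $\delta^2$. The main term leaves the waiting atoms in the unnormalised states $\alpha^w_\pm=(\mathbf 1\otimes\langle z_w|)V^{(n)}\psi_\pm$. By mixing,
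$$\ip{\alpha^w_+}{\alpha^w_-}=\ip{\psi_+}{T^n(|z_w\rangle\langle z_w|)\psi_-}\to0\quad(n\to\infty).$$
Now measure the waiting atoms so as to distinguish the longer of $\alpha_\pm^w$ from the component of the other orthogonal to it. The errors have weight at most $|\ip{\alpha^w_+}{\alpha^w_-}|$. Hence $p_++p_-\le2\delta^2+o(1)$, and $\Delta\equiv0$.

\emph{Step 3: the worst pairs.} Consider class (b) or (c). As an infimum of continuous functions, $\Delta$ is upper semicontinuous. It attains its maximum $\gamma$ on a non-empty set $S$ of orthonormal pairs. Suppose that $\gamma>0$.

Take $(x,y)\in S$ and a measurement in the class with finitely many operators $K_w$, such that all $p_w=\|K_wx\|^2$ are positive. Write $K_wy=Z_wK_wx+\eta_w$ with $\eta_w\perp K_wx$. Let $\Delta_w$ be the value of $\Delta$ at the normalisation of $(K_wx,\eta_w)$, with $\Delta_w=\gamma$ if $\eta_w=0$.

Continue with a nearly optimal read-out $h_w$ of that pair, and use the statistic $\re Z_w+h_w\|\eta_w\|/\sqrt{p_w}$. The error due to $\im Z_w$ and the error of the read-out have purely imaginary inner product. Therefore
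$$\gamma\le\sum_w\big[p_w(\im Z_w)^2+\Delta_w\|\eta_w\|^2\big].$$
Since $\sum_w(p_w|Z_w|^2+\|\eta_w\|^2)=1$, this reads
\begin{multline}\label{eq.worst}
\gamma\sum_wp_w|Z_w|^2+\sum_w(\gamma-\Delta_w)\|\eta_w\|^2\\
\le\sum_wp_w(\im Z_w)^2 .
\end{multline}

The hermitian form $Q_{x,y}(e)=\im\ip{K(e)x}{K(e)y}$ is traceless. Call $e$ \emph{null} if $Q_{x,y}(e)=0$. By the zero-diagonal property, the matrices $|e\rangle\langle e|$ with $e$ null generate the cone of all positive matrices annihilated by $Q_{x,y}$. The null vectors with $K(e)x\ne0$ are dense among all null vectors, so they generate a cone with the same relative interior. This interior contains $\mathbf 1-s|e\rangle\langle e|$ for any null $e$ and small $s>0$.

Thus every null $e$ with $K(e)x\neq0$ occurs, up to scale, in a measurement consisting of such vectors. For this measurement the right side of \eqref{eq.worst} is zero. We conclude:

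($*$) If $(x,y)\in S$, $e$ is null, and $K(e)x$ and $K(e)y$ are nonzero, then their normalisations form a pair in $S$.

Lemma \ref{lem.regular} below shows that this is impossible for a regular chain, which proves (c).

\emph{Step 4: proof of (b).} Choose $n$ such that the words of length $n$ span $M(\C^k)$. Iterating Step 3 gives an adaptive measurement of $n$ atoms with $K_wx\neq0$ and $\ip{K_wx}{K_wy}=0$ for all outcomes. Fix an outcome $w_0$ with $K_{w_0}y\ne0$.

Prepare the qubit in a state proportional to $|0\rangle+s|1\rangle$. Let it control a fixed unitary on each atom just before that atom is measured. Finally measure the qubit in an equatorial basis depending on $w$. The resulting operators are
$$\big(K_w\pm se^{i\phi_w}K_{w'}\big)\big/\sqrt{2(1+s^2)},$$
where $w'$ is the word $w$ with its letters rotated. Up to scale, the rotations can make $w_0'$ any word of nonzero letters.

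Put $\alpha_w=\ip{K_wx}{K_{w'}y}$ and $\beta_w=\ip{K_wy}{K_{w'}x}$. The new values of $Z$ are
$$\pm s\big(e^{i\phi_w}\alpha_w+e^{-i\phi_w}\bar\beta_w\big)/p_w+O(s^2).$$
Choose $\phi_w$ to make the bracket real. The right side of \eqref{eq.worst} is then $O(s^4)$. Its left side is at least a positive multiple of $s^2$, unless $|\alpha_{w_0}|=|\beta_{w_0}|$.

So this equality holds for every choice of $w_0'$. Polynomials of equal modulus are proportional. By the spanning property, the functionals $X\mapsto\ip{K_{w_0}x}{Xy}$ and $X\mapsto\ip{K_{w_0}y}{Xx}$ are then proportional. This is false, because $x\perp y$. Hence $\gamma=0$.
\end{proof}

\begin{lem}\label{lem.regular}
For a regular chain, no non-empty set $S$ of orthonormal pairs satisfies ($*$).
\end{lem}

The idea is that every pair in $S$ has a real hypersurface of successors. By a dimension count, many pairs also have a hypersurface of predecessors. The singular operators $K(\xi_j)$ rule this out.

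\begin{proof}
Call a connected real-analytic manifold $\mathcal M\subset S$ a \emph{patch}. A single point is a patch. Let $\overline{\mathcal M}$ be the complex Zariski closure of its image in $\mathbb P^{k-1}\times\mathbb P^{k-1}$. It is irreducible, and does not change when $\mathcal M$ is shrunk.

\emph{Successors.} Shrink $\mathcal M$ so that the form $Q_{x,y}$ is zero everywhere or nowhere on it. Choose a null $e$ with $K(e)$ invertible, at a smooth point of the null cone. This is possible because a nonzero holomorphic polynomial cannot vanish on a real hypersurface. Nearby, the triples $(x,y,e)$ with $e$ null form an analytic manifold, fibred over $\mathcal M$ with fibres of real dimension at least $2d-1$.

By ($*$), normalising $(K(e)x,K(e)y)$ maps this manifold into $S$. The image of a small open set on which the rank is constant is a patch $\mathcal M'$. It has two properties.

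(1) $\overline{\mathcal M'}\supset K(e)\overline{\mathcal M}$ for every invertible $K(e)$. Indeed, let a bihomogeneous polynomial $p$ vanish on $\mathcal M'$. For $(x,y)$ in an open subset of $\mathcal M$, the polynomial $p(K(e)x,K(e)y)$ vanishes on a real hypersurface of vectors $e$, hence for all $e$.

(2) If $\dim\mathcal M'\le\dim\mathcal M$, then for each $(x,y)\in\mathcal M'$ we have $\ip{A(e)x}{A(e)y}=0$ on a real hypersurface in $\C^d$. Indeed, the fibre of the map over $(x,y)$ has dimension at least $2d-1$. Its points are determined analytically by $e$, and they satisfy $K(e)^{-1}x\perp K(e)^{-1}y$.

\emph{Some patch is Zariski dense.} Choose $\mathcal M$ with $\dim\overline{\mathcal M}$ maximal. By (1) and irreducibility, the closure of its $n$-th successor equals $K_w\overline{\mathcal M}$ for every invertible $K_w$ with $|w|=n$. The stabiliser of $\overline{\mathcal M}$ in $GL(k,\C)$ therefore contains $K_w^{-1}K_{w'}$ for all such words. It is an algebraic group. Let $\mathfrak g$ be its Lie algebra.

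For $e_0,e\in E$ with $K(e_0)$ invertible, the operator $K(e_0)^{-1}K(e)$ is diagonal in the basis $(u_j)$, with entries $\ell_j(e)/\ell_j(e_0)$. No non-trivial product of integer powers of the $\ell_j$ is constant. Hence these operators generate a Zariski dense subgroup of the diagonal torus, and $\mathfrak g$ contains all diagonal matrices.

It follows that $\mathfrak g$ is spanned by matrix units, and so is closed under multiplication. It then contains the identity component of the stabiliser. This includes the connected family $K_w^{-1}K_{w'}$ with $w$ fixed, which spans $M(\C^k)$ for large $n$. The stabiliser is therefore $GL(k,\C)$. Since $\overline{\mathcal M}$ contains a pair of distinct lines, it is all of $\mathbb P^{k-1}\times\mathbb P^{k-1}$.

\emph{Contradiction.} Among Zariski dense patches choose one of maximal dimension. Its successor $\mathcal M'$ is dense by (1), so (2) applies. For $(x,y)\in\mathcal M'$ consider the bihomogeneous polynomials
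$$\ip{A(\bar f)x}{A(e)y},\qquad\ip{A(\bar f)y}{A(e)x}$$
in $(e,f)\in\C^d\times\C^d$. Both vanish on a hypersurface of the real form $\{f=\bar e\}$. They therefore share a non-constant bihomogeneous factor.

If the factor involves $f$, it has a zero with $e=\xi_1$ and $0\neq\bar f\in E$. Otherwise it has a zero with $\bar f=\xi_1$ and $0\ne e\in E$. In both cases some nonzero $e\in E$ satisfies
$$\ip{A(\xi_1)y}{A(e)x}=\ip{A(\xi_1)x}{A(e)y}=0 .$$
Now $A(\xi_1)=|u_1\rangle\langle v|$ with $v\neq0$. So on $\mathcal M'$ we have
$$\ip vx\,\ip vy\,R(x,y)=0,$$
where $R$ is the resultant of the binary forms $\ip{u_1}{A(e)x}$ and $\ip{u_1}{A(e)y}$ on $E$.

For nonzero $e\in E$, the operator $A(e)$ is either invertible or has range $\C u_j$. By regularity, the functional $\langle u_1|A(e)$ is never zero. Two generic forms of this kind thus have no common root, and $R\not\equiv0$. This contradicts the density of $\mathcal M'$.
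\end{proof}

\subsection{Adaptive homodyne detection}

For homodyne detection let $x_t,Z_t,\eta_t$ be as in \eqref{eq.Z}. They can be computed from the photocurrents in real time. Put
\begin{equation}\label{eq.rule}
c_j=\ip{x_t}{L_j\eta_t+\dot L_jx_t}-\ip{\eta_t}{L_jx_t}.
\end{equation}
The \emph{phase rule} sets $\phi_j=-\arg c_j$ at the multiples of a small time $\tau$, and holds the phases constant in between. We take $\arg0=0$.

\begin{thm}\label{th.homodyne}
In addition to the standing assumptions, suppose that at each $\theta\in\Theta$ one of the following holds.

(i) Some $L_j$ has $k$ eigenvalues which are linearly independent over $\mathbb Q$, and no two of its eigenvectors are orthogonal.

(ii) The dynamics is primitive, every $L_j$ has rank one, and at least one $L_j$ is not normal.

Then adaptive homodyne detection is efficient. Moreover, the phase rule gives $I_t\ge(F-C\tau)t-C$ at $\theta_0$, with $C$ independent of $t$ and $\tau\le1$.
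\end{thm}

Condition (i) holds for Lebesgue almost every jump operator, and does not involve $H$ or the other channels. Condition (ii) covers multilevel atoms with decays $L_j=\sqrt{\gamma_j}\,|g_j\rangle\langle e_j|$ between levels, under any coherent driving that makes the dynamics primitive.

The key point is that under either condition no choice of phases can keep information in the system.

\begin{lem}\label{lem.leak}
Assume (i) or (ii). For an orthonormal pair $(x,y)$, define $Z^0_t$ and $\eta^0_t\perp x_t$ by $K_ty=\|K_tx\|(Z^0_tx_t+\eta^0_t)$. There is a $q<1$ such that $\E\|\eta^0_1\|^2\le q$ for all pairs and all adapted phases. The expectation refers to the initial state $x$.
\end{lem}

\begin{proof}
We have $\E|Z^0_1|^2+\E\|\eta^0_1\|^2=1$, and $Z^0$ is a martingale. If the lemma fails, there is a sequence of pairs and phases with $\E|Z_1^0|^2\to0$.

Under Wiener measure, the martingales $\zeta_j=\int e^{i\phi_j}dY_j$ have Lipschitz brackets. Along a subsequence they converge in law, jointly with the solutions of \eqref{eq.sse}, by the stability theorem for stochastic differential equations \cite{KP}. The limits $\psi_t,\chi_t$ of $K_tx,K_ty$ both solve
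$$d\psi=G\psi\,dt+\sum_jL_j\psi\,d\zeta_j .$$
Here $d[\zeta_i,\bar\zeta_j]=\delta_{ij}dt$ and $d[\zeta_i,\zeta_j]=\delta_{ij}\upsilon_jdt$, with $|\upsilon_j|\le1$. Fatou's lemma gives $\ip{\psi_t}{\chi_t}=0$ on $[0,1]$. The flow is invertible, so $\psi_t\wedge\chi_t\ne0$. Let $L$ be the operator named in (i), or a non-normal one in (ii), and let $\upsilon$ belong to its channel.

\emph{A curve of orthogonal pairs.} For an event $\Omega'$ of positive probability and an interval $J\subset[0,1]$ of positive length, consider the real polynomials which vanish at $(\psi_t,\chi_t)$ for all $t\in J$, almost surely on $\Omega'$. Choose $\Omega'$ and $J$ so that this ideal $\mathcal I$ is maximal among such ideals. It is the full ideal of its zero set $\Sigma\subset\C^k\times\C^k$.

The ideal is prime. If a product of two polynomials vanishes along the paths, then by continuity one factor vanishes on a rational subinterval with positive probability. By maximality that factor lies in $\mathcal I$.

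For $f\in\mathcal I$ let $\partial f$ be the Wirtinger derivative of $f(e^{sL}\psi,e^{sL}\chi)$ at $s=0$. The quadratic variation of $f(\psi_t,\chi_t)$ vanishes on $J$, and the channels contribute to it separately. Hence, for almost all $t\in J$,
$$|\partial f|^2+\re\big((\partial f)^2\upsilon\big)=0 .$$
This forces $(\partial f)^2\upsilon=-|\partial f|^2$. Consequently $\partial f\,\overline{\partial f'}$ is real along the paths, and therefore on $\Sigma$, for all $f,f'\in\mathcal I$.

If some $\partial f$ does not vanish identically on $\Sigma$, put $\nu=i\overline{\partial f}$. Otherwise put $\nu=1$. In both cases the vector field $(\nu L\psi,\nu L\chi)$ is tangent to $\Sigma$ at its nonsingular points. Following its integral curves, we find a non-empty Zariski open subset of $\Sigma$ at whose points $\psi\wedge\chi\neq0$ and
\begin{equation}\label{eq.curve}
\ip{e^{sL}\psi}{e^{sL}\chi}=0
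\end{equation}
for $s$ on a non-constant real-analytic curve through $0$.

\emph{Case (i).} Let $\lambda_i,u_i$ be the eigenvalues and eigenvectors of $L$. Expand $\psi$ and $\chi$ in this basis. Equation \eqref{eq.curve} and its conjugate say that the nonzero bilinear forms
\begin{align*}
P_1&=\sum_{i,j}\bar\psi_j\chi_i\ip{u_j}{u_i}\,z_j'z_i,\\
P_2&=\sum_{i,j}\bar\chi_j\psi_i\ip{u_j}{u_i}\,z_j'z_i
\end{align*}
vanish along the curve, where $z_i=e^{\lambda_is}$ and $z'_j=e^{\bar\lambda_j\bar s}$.

Suppose that the curve is a segment $s=r\nu$, with $r$ real and $\nu$ constant. Then $P_1$ is an exponential sum in $r$, with exponents $\nu\lambda_i+\bar\nu\bar\lambda_j$ for $\chi_i\psi_j\neq0$. A generic real linear functional on $\C$ is maximised on these exponents by exactly one pair $(i,j)$. That term cannot cancel, so this case is impossible.

Otherwise the $2k$ functions $\lambda_is$ and $\bar\lambda_j\bar s$ of the curve parameter are $\mathbb Q$-linearly independent modulo constants. Ax's theorem \cite{Ax} states that $n$ such analytic germs, together with their exponentials, generate a field of transcendence degree at least $n+1$ over $\C$. Our germs lie in $\C(s,\bar s)$, so the $z_i,z'_j$ have transcendence degree at least $2k-1$.

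The polynomial relations among the $z_i,z_j'$ are therefore the multiples of one irreducible polynomial, which divides $P_1$ and $P_2$. It is not linear in $z$ alone or in $z'$ alone, because distinct exponentials are linearly independent. So $P_1$ and $P_2$ are proportional. Since all $\ip{u_j}{u_i}$ are nonzero, this gives $\psi\wedge\chi=0$, a contradiction.

\emph{Case (ii).} Write $L=|u\rangle\langle v|$, with $\|u\|=1$ and $u,v$ linearly independent. Put $\psi_u=\ip u\psi$, and similarly for the other components. We have $e^{sL}=\mathbf 1+\sigma L$, where $\sigma$ is a local coordinate in place of $s$. If $\psi_v\chi_v\ne0$, then \eqref{eq.curve} becomes
$$\bar\alpha\sigma+\beta\bar\sigma+|\sigma|^2=0,\qquad\alpha=\frac{\psi_u}{\psi_v},\quad\beta=\frac{\chi_u}{\chi_v}.$$
For $\alpha\ne\beta$, the imaginary part confines $\sigma$ to a line, on which there are at most two solutions. Hence $\psi_v\chi_v(\psi_u\chi_v-\psi_v\chi_u)$ vanishes on $\Sigma$. Since $\mathcal I$ is prime, one of the three factors vanishes on $\Sigma$.

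If a linear functional vanishes at $\psi_t$ for all $t\in J$, then the diffusion coefficients and the drift of that process vanish too. So its compositions with $G$ and the $L_j$ have the same property. The functional therefore annihilates the invariant subspace generated by $\psi_t$, which is $\C^k$. This excludes the factor $\psi_v$, and likewise $\chi_v$.

Because the $L_j$ have rank one, $L_j\psi\wedge L_j\chi=0$. So $\psi\wedge\chi$ solves the linear equation in which $G$ and the $L_j$ act as derivations on $\wedge^2\C^k$. Let $\mathfrak g$ be the complex Lie algebra they generate. By the same argument, the decomposable form $\langle u|\wedge\langle v|$ annihilates the $\mathfrak g$-module generated by $\psi_t\wedge\chi_t$.

An irreducible complex linear Lie algebra with an element of rank one contains $\mathfrak{sl}_k$ or $\mathfrak{sp}_k$ \cite{GQS}. In the first case the module is all of $\wedge^2\C^k$. In the second case, with $k\ge4$, it contains the kernel of the symplectic form. The annihilator of that kernel is spanned by the symplectic form, which is not decomposable. Both cases are impossible.
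\end{proof}

\begin{proof}[Proof of Theorem \ref{th.homodyne}]
Iterating Lemma \ref{lem.leak} gives $\E\|\eta_n^0\|^2\le q^n$. The left side of \eqref{eq.wedge} equals $\E\|\eta^0_n\|$, so (P) holds.

Under the law of the record, $dW_j=dY_j-2\re(e^{i\phi_j}\ip{x_t}{L_jx_t})dt$ defines a Brownian motion. By \eqref{eq.gauge}, the process $\ip{K_tx}{\dot K_tx}$ has no drift under Wiener measure. It\^o's formula then gives
\begin{multline}\label{eq.dZ}
dZ_t=\sum_j\Big[e^{i\phi_j}\ip{x_t}{L_j\eta_t+\dot L_jx_t}\\
+e^{-i\phi_j}\ip{L_jx_t}{\eta_t}\Big]dW_j .
\end{multline}
In particular $d\,\im Z_t=\sum_j\im(e^{i\phi_j}c_j)\,dW_j$.

The vector $\dot K_tx/\|K_tx\|$ solves a linear equation with bounded coefficients and bounded source, and $x_t$ solves its homogeneous part. By \eqref{eq.dZ}, $\eta_t$ also solves a linear equation with bounded coefficients and bounded source. Its homogeneous part is the equation for $\eta^0_t$.

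Standard moment bounds give $\E\|\eta_1^0\|^4\le C$. Interpolating with Lemma \ref{lem.leak}, we find $p\in(2,4)$ and $q'<1$ with $\|\eta^0_1\|_{L^p}\le q'$. Conditioning on the past and using Minkowski's inequality,
$$\|\eta_{n+1}\|_{L^p}\le q'\|\eta_n\|_{L^p}+C .$$
Together with \eqref{eq.dZ} and Burkholder's inequality, this yields
\begin{equation}\label{eq.moments}
\|\eta_t\|_{L^p}\le C,\qquad\|Z_t\|_{L^p}\le C\sqrt t,
\end{equation}
uniformly in $x$ and in the phases.

Now use the phase rule. If $t'$ is the last update before $t$, then $|\im(e^{i\phi_j}c_j(t))|\le|c_j(t)-c_j(t')|$. The It\^o coefficients of $c_j$ are bounded by $C(1+\|\eta_t\|)$. Hence $\E(\im Z_t)^2\le C\tau t$, and the bound on $I_t$ follows from \eqref{eq.balance}.

Finally let $g=\re Z_t$ when $|Z_t|\le M\sqrt t$, and $g=0$ otherwise. By \eqref{eq.moments},
\begin{align*}
\|g\Phi x-\dot\Phi x\|^2&=\E|g-Z_t|^2+\E\|\eta_t\|^2\\
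&\le C(\tau+M^{2-p})t+C .
\end{align*}
Taking $\tau$ small and $M$ large gives (S).
\end{proof}

\subsection{Simple measurements}

Suppose now that every atom is measured in one fixed basis, with Kraus operators $K_i$. For real amplitudes, it is known that the record together with a final measurement of the system carries the full quantum Fisher information; see for instance \cite{NonMarkov}. The next result shows that the record suffices.

\begin{thm}\label{th.simple}
Let the $K_i$ be real matrices for all $\theta$. Suppose that at $\theta_0$ they are invertible, and that no two nonzero real vectors satisfy $K_wx\perp K_wy$ for all outcome strings $w$. Then, for any initial state, the Fisher information of the first $n$ outcomes satisfies $I_n/n\to F(\theta_0)$.

If these conditions hold on $\Theta$ and the stationary law of the record determines $\theta$, the measurement is efficient.
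\end{thm}

\begin{proof}
The matrix $V^*\dot V$ is real and antisymmetric, so its stationary mean is zero. The gauge \eqref{eq.gauge} can therefore be reached by a real rotation. For real $x$, both $Z_n$ and $\eta_n$ are then real.

For a real orthonormal pair define $Z^0_n,\eta^0_n$ as in Lemma \ref{lem.leak}. The quantity $\E|Z^0_n|^2$ is continuous in the pair and nondecreasing in $n$. By hypothesis it is eventually positive. By compactness there are $n_0$ and $q<1$ with $\E\|\eta^0_{n_0}\|^2\le q$ for all such pairs. This gives (P), with real vectors $x_\omega$.

Since the $K_i$ are invertible, $\eta_{n+1}$ and the martingale increment $Z_{n+1}-Z_n$ are affine functions of $\eta_n$ with bounded coefficients. The proof of \eqref{eq.moments} therefore applies with time step $n_0$, and truncating $Z_n$ gives (S). Theorem \ref{th.criterion} proves the last assertion.

The estimates \eqref{eq.B} in the appendix, with the classical Cram\'er--Rao inequality, give $\liminf I_n/n\ge F$ for any initial state. The Braunstein--Caves inequality gives the opposite bound.
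\end{proof}

\section{Example}

Consider the exchange interaction between two-level atoms and a two-level cavity studied in \cite{Guta}, with real input $a|0\rangle+b|1\rangle$. Write $c=\cos\theta$ and $s=\sin\theta$. The Kraus operators are
$$K_0=\begin{pmatrix}a&0\\-bs&ac\end{pmatrix},\qquad K_1=\begin{pmatrix}bc&as\\0&b\end{pmatrix}.$$
We assume $abcs\neq0$, in which case the chain is primitive.

Let $J=|0\rangle\langle1|-|1\rangle\langle0|$. Then $V^*\dot V=abJ$ and $T(J)=cJ$. The gauge \eqref{eq.gauge} replaces $\dot K_i$ by $\dot K_i+ab[J,K_i]/(1-c)$, and evaluating $4\Tr(\rho_{st}D)$ gives\footnote{The prefactor and the numerical value printed in \cite{Guta} differ from these. The conclusions of this section do not depend on them.}
$$F=\frac{32a^4b^4}{(1-c)(1-c+4a^2b^2c)} .$$
The form $\det K(e)=a^2ce_0^2+2abe_0e_1+b^2ce_1^2$ has two distinct roots. The kernel vectors are $(ac,b(s\pm1))$, with inner product $c^2(a^2-b^2)$. So the chain is regular when $a^2\ne b^2$.

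Here even feedback is superfluous. Measure the spin of each atom along a fixed direction in the $xz$ plane. The Kraus operators are $R=K_0\cos\alpha+K_1\sin\alpha$ and the same expression at $\alpha+\pi/2$. Both are invertible for all but finitely many directions.

Suppose that a real pair stays orthogonal under all outcome strings. If $R^*R$ is not scalar, the pair is its eigenbasis, up to order and scale. The same applies to the image of the pair under $R$, so $R^2$ is symmetric. At $\alpha=0$, however, $R^*R$ is not scalar and $R^2$ is not symmetric. Each of the two conditions is analytic in $\alpha$, so it holds in only finitely many directions.

By Theorem \ref{th.simple}, the record has Fisher information rate $F$ for all other directions in the plane, including the $z$ axis. For $c=1/2$ and $b=0.8$ this rate is about $3.54$, whereas the best time average of single outcomes reported in \cite{Guta} gives $1.15$. The shortfall is due entirely to the averaging of the record.

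\section{Conclusions and outlook}

For one parameter, the quantum Fisher information of a mixing chain can always be reached by a separable measurement of the output alone. For almost all dynamics it can be reached in real time without quantum memory, and in continuous time a homodyne detector with phase feedback is enough. In each case the essential step is to prevent information from accumulating in the conditional state of the system.

We have not settled the exceptional cases. We do not know whether Theorem \ref{th.atoms}(c) holds for every primitive chain, or Theorem \ref{th.homodyne} for every primitive generator, and we know no counterexample to either. Lemma \ref{lem.leak} fails when all the $L_j$ are selfadjoint, so a general proof would need a different argument. Our use of compactness gives no rate of convergence in \eqref{eq.efficient}. Joint estimation of several parameters and imperfect detection also remain open.

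\appendix
\section*{Appendix: Proof of Theorem \ref{th.criterion}}

\emph{A cycle that works for every initial state.} Fix $\theta_0$ and $\epsilon$, and take $M$ from (S). Run the measurement of (P), followed by the measurement of (S) for the vector $x_\omega$.

For the second stage, $g\Phi-\dot\Phi$ has norm at most $\epsilon\sqrt t$ on $x_\omega$. By \eqref{eq.F} it has norm at most $(M+C)\sqrt t$ on all of $\C^k$. The derivative of the first stage is bounded independently of $t$. Choose $\delta\le\epsilon/(M+C)$. For all large total durations $N$, the combined measurement then satisfies
$$\|g\Phi-\dot\Phi\|\le3\epsilon\sqrt N$$
in operator norm. We call it a cycle.

Put $B_\theta=\Phi_\theta^*g\Phi_\theta$ and $B^{(2)}_\theta=\Phi_\theta^*g^2\Phi_\theta$. By \eqref{eq.F}, at $\theta_0$ and for large $N$,
\begin{equation}\label{eq.B}
\begin{gathered}
\|B\|\le3\epsilon\sqrt N,\qquad\dot B=\tfrac12NF\,\mathbf 1+O(\epsilon N),\\
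B^{(2)}=\tfrac14NF\,\mathbf 1+O(\epsilon N).
\end{gathered}
\end{equation}

\emph{Repeating the cycle.} We average over cycles, as is done for single atoms in \cite{Guta}. Let $g_j$ be the statistic of the $j$-th cycle, and $\rho_j$ the conditional state of the system after it, under the true parameter $\theta$. Put
$$m(\theta)=\Tr(\rho^\theta_{st}B_\theta),\qquad\Gamma_\theta=\sum_{i\ge0}T_\theta^{iN}\big(B_\theta-m(\theta)\mathbf 1\big).$$
Given the past, $g_j$ has mean $\Tr(\rho_{j-1}B_\theta)$, and $\Tr(\rho_jX)$ has mean $\Tr(\rho_{j-1}T^N_\theta(X))$. Hence
\begin{equation}\label{eq.mart}
g_j-m(\theta)+\Tr\big((\rho_j-\rho_{j-1})\Gamma_\theta\big)
\end{equation}
are bounded martingale differences. Their conditional standard deviation is at most $\sigma(\theta)=\|B_\theta^{(2)}\|^{1/2}+\|\Gamma_\theta\|$.

For large $N$, mixing gives $\|\Gamma_{\theta_0}\|\le3\|B\|$. So \eqref{eq.B} implies
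$$\sigma(\theta_0)^2=\tfrac14NF+O(\epsilon N),\qquad\dot m=\tfrac12NF+O(\epsilon N).$$
Given $\epsilon'>0$, choose $\epsilon$ small and then fix a large $N$. The functions $\sigma$, $m'$ and $F$ are continuous. There is therefore an interval $U$ around $\theta_0$ with $\mu=\inf_Um'>0$ and
$$N\mu^{-2}\,\sup_U\sigma^2\,\sup_UF\le1+\epsilon' .$$

Average $g_j$ over $r$ cycles, project the average onto $m(U)$, and apply $m^{-1}$. For $\theta\in U$ and any initial state, \eqref{eq.mart} bounds the root mean square error by
$$\big(\sigma(\theta)\sqrt r+2\|\Gamma_\theta\|\big)/(r\mu).$$
This gives \eqref{eq.efficient} on $U$, with $1+\epsilon'$ in place of $1$. The bound is uniform in the initial state, so it is unaffected by the change of gauge.

\emph{Localisation.} Cover $\Theta$ by the relative interiors of finitely many such intervals. Choose $\lambda>0$ so that every ball of radius $\lambda$ in $\Theta$ lies in one of them. By compactness, finitely many bounded statistics from the class have stationary means which separate all pairs with $|\theta-\theta'|\ge\lambda$ by a fixed margin.

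Spend a time of order $\sqrt t$ averaging these statistics, and let $\tilde\theta$ be the parameter whose means fit best. The decomposition \eqref{eq.mart} applies to each of them. By the Azuma--Hoeffding inequality, $|\tilde\theta-\theta|<\lambda$ except with probability $O(e^{-c\sqrt t})$, uniformly in $\theta$ and in the initial state.

Use the remaining time for the cycle of an interval containing the ball of radius $\lambda$ around $\tilde\theta$. This gives \eqref{eq.efficient} on $\Theta$ with constant $1+\epsilon'$. Letting $\epsilon'$ tend to zero sufficiently slowly with $t$ completes the proof. \qed

\end{document}
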